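# One Discounted Sum Suffices: A Short Convergence Proof for Bernoulli-LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli-LoRA (Sokolov et al., 2025) fine-tunes a weight matrix through a chain of low-rank updates, with a coin deciding which factor is trained at each step. Its main convergence result covers gradient descent and six stochastic or federated variants, for smooth non-convex functions and under the Polyak–Łojasiewicz (PŁ) condition. We derive all fourteen guarantees from one inequality for a geometrically discounted sum. The two regimes are two choices of the discount. The proof needs no Lyapunov function and no case distinction between the factors. It retains the original stepsize ranges and gives the same or smaller constants, apart from three misprinted statements, which we disprove and correct. We also give a short proof of the non-smooth convex guarantee.

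## 1 Introduction

Low-Rank Adaptation, or LoRA (Hu et al., 2021), replaces a pre-trained matrix $W^0\in\mathbb R^{m\times n}$ by
$$W=W^0+\frac{\alpha}{r}BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times n},$$
and trains only the factors. Convergence with both factors trained together has been studied by Mu and Klabjan (2025) and Wang et al. (2026).

A second line of work repeatedly merges the product into the weights and restarts the factors (Xia et al., 2024). In RAC-LoRA, Malinovsky et al. (2024) draw one factor at random and train the other, which turns each update into a projected gradient step. Sokolov et al. (2025), cited below as [S], also randomize the side on which the projection acts. They combine this mechanism with seven gradient estimators. Their convergence theory is the subject of this paper.

## 2 Problem Statement

The task is to minimize $f:\mathbb R^{m\times n}\to\mathbb R$, starting from $W^0$. Several variants use a representation
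$$f(W)=\mathbb E_\xi f_\xi(W),\qquad \nabla f(W)=\mathbb E_\xi\nabla f_\xi(W),$$
in one of three forms.

- **Expectation setting (MVR):** $\xi$ is a data sample.
- **Finite-sum setting (PAGE):** $\xi$ is a uniform index in $\{1,\dots,N\}$.
- **Federated setting (QGD, MARINA, EF21):** $\xi$ is a uniform client index $l\in\{1,\dots,M\}$.

## 3 Motivation

The fourteen rates in [S, Table 1] look alike, but most are proved separately. The left and right sketches are carried through three descent calculations. The four recursive estimators then require eight Lyapunov computations.

The closest shorter arguments we know each cover part of this ground. Malinovsky et al. (2024) treat one-sided sketches without recursive estimators. Khaled and Richtárik (2023) and Li and Richtárik (2020) unify unbiased estimators without a low-rank projection. The 3PC theory of Richtárik et al. (2022) reduces unprojected MARINA and EF21 to a common error recursion, with separate theorems for the two regimes. The recent streamlined analysis of MVR by Jiang et al. (2026) also uses a different potential in each regime.

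We show that a single summation serves all seven estimators in both regimes.

## 4 Contributions

- **One inequality for all fourteen bounds.** Lemma 2 has a free discount parameter. One choice gives the non-convex bounds and another gives the PŁ bounds, so the PŁ case needs no further analysis of any method.
- **No exponential estimate for SGD.** The proofs of [S] and of Khaled and Richtárik (2023) control a factor $(1+\varepsilon)^T$ by tying the stepsize to the horizon. Here the factor cancels against the sum of the weights. The restriction disappears, and on the original stepsize range the constant $6$ becomes $4$.
- **A noise-free recursion for MVR.** Subtracting a multiple of the current gradient variance from the MVR error gives a recursion of the same form as for PAGE. This also establishes the PŁ constants of [S, Appendix C.3], whose derivation there drops a factor $2$ from two terms.

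**Earlier ideas that we use.** The projection form is due to Malinovsky et al. (2024). For exact gradients alone, the argument is theirs, and is the classical one for random coordinate descent (Nesterov, 2012). In that case we remove only the extra work caused by the two sides. The main saving concerns the result as a whole.

Lemma 1 is the descent inequality of Li et al. (2021, Lemma 2), of which [S] has a projected version. Definition 1 is modelled on the 3PC recursion, and the estimator bounds other than that for MVR are standard. Bounding summed errors by summed steps goes back at least to Nguyen et al. (2017). Geometric weights appear in Stich (2019), in Khaled and Richtárik (2023), and in the small-gain analysis of Nedić et al. (2017). All the estimates we need are proved below.

## 5 Notation

We use the trace inner product and the Frobenius norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The initial point and initial estimators are deterministic, and $T\ge1$. Put $f^*=\inf f$ and
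$$\Delta^0=f(W^0)-f^*,\qquad \mathcal G^0=\|G^0-\nabla f(W^0)\|^2 .$$
For EF21, $\mathcal G^0$ instead denotes $\frac1M\sum_l\|G_l^0-\nabla f_l(W^0)\|^2$. Gradient differences are written
$$D_\xi^t=\nabla f_\xi(W^{t+1})-\nabla f_\xi(W^t).$$

## 6 Bernoulli-LoRA Framework

Given $W^t$ and a gradient estimator $G^t$, the method makes one of two moves.

- With probability $p$, it samples $B$ and adds $\frac\alpha rB\hat A$ to $W^t$, where $\hat A=-\eta(B^\top B)^\dagger B^\top G^t$.
- Otherwise, it samples $A$ and adds $\frac\alpha r\hat BA$ to $W^t$, where $\hat B=-\eta G^tA^\top(AA^\top)^\dagger$.

Here $\dagger$ is the pseudoinverse. The coin and the sampled factor have fixed distributions and are independent of the past, including $G^t$.

### 6.1 Reformulation as a Single Random Projection

Let $\gamma=\alpha\eta/r>0$, $H_B=B(B^\top B)^\dagger B^\top$ and $H_A=A^\top(AA^\top)^\dagger A$. Both moves have the form
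$$W^{t+1}=W^t-\gamma P_tG^t,\tag{1}$$
where $P_t$ is the map $X\mapsto H_BX$ or $X\mapsto XH_A$. Since $H_B$ and $H_A$ are symmetric and idempotent, $P_t$ is an orthogonal projection of $\mathbb R^{m\times n}$.

We abbreviate the constants $\lambda^p_{\min}$ and $\lambda^p_{\max}$ of [S] to
$$\lambda=p\lambda_{\min}(\mathbb EH_B)+(1-p)\lambda_{\min}(\mathbb EH_A),\qquad \Lambda=p\lambda_{\max}(\mathbb EH_B)+(1-p)\lambda_{\max}(\mathbb EH_A)\le1 .$$
For fixed $X$,
$$\mathbb E\|P_tX\|^2=p\operatorname{tr}(X^\top\mathbb E[H_B]X)+(1-p)\operatorname{tr}(X\,\mathbb E[H_A]X^\top).$$
Hence every random $X$ independent of $P_t$ satisfies
$$\lambda\,\mathbb E\|X\|^2\le\mathbb E\|P_tX\|^2\le\Lambda\,\mathbb E\|X\|^2.\tag{2}$$
The factors and the coin play no further role.

### 6.2 Core and Federated Variants

Table 1 lists the estimators. The last five originate with Cutkosky and Orabona (2019), Li et al. (2021), Alistarh et al. (2017), Gorbunov et al. (2021) and Richtárik et al. (2021), respectively.

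**Table 1.** The estimators. Here $b,q,\beta\in(0,1]$, and $G^t=\frac1M\sum_lG_l^t$ in the last three rows.

| Variant | Estimator |
|---|---|
| GD | $G^t=\nabla f(W^t)$ |
| SGD | $G^t=g(W^t)$, a stochastic gradient |
| MVR | $G^{t+1}=\nabla f_\xi(W^{t+1})+(1-b)(G^t-\nabla f_\xi(W^t))$ |
| PAGE | $G^{t+1}=\nabla f(W^{t+1})$ with probability $q$, otherwise $G^t+D_\xi^t$ |
| QGD | $G_l^t=\mathcal Q_l(\nabla f_l(W^t))$ |
| MARINA | $G_l^{t+1}=\nabla f_l(W^{t+1})$ with probability $q$, otherwise $G_l^t+\mathcal Q_l(D_l^t)$ |
| EF21 | $G_l^{t+1}=G_l^t+\mathcal C_l(\nabla f_l(W^{t+1})-G_l^t)$ |

Samples, coins and compressors are drawn afresh at every step. In MARINA, all clients share one coin. The $\mathcal Q_l$ are independent across clients, and for every $X$,
$$\mathbb E\mathcal Q_l(X)=X,\qquad \mathbb E\|\mathcal Q_l(X)-X\|^2\le\omega\|X\|^2,\qquad \mathbb E\|\mathcal C_l(X)-X\|^2\le(1-\beta)\|X\|^2 .$$

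## 7 Convergence Results

Theorems 1–3 all assume the following.

**Assumption 1.** The function $f$ is $L$-smooth, $f^*$ is finite, and $\lambda>0$.

The linear rates need one more condition.

**Assumption 2 (PŁ).** For some $0<\mu\le L$ and all $W$, we have $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^*)$.

The requirement $\mu\le L$ is automatic unless $f$ is constant; see (5). Unless stated otherwise, $\widetilde W^T$ is drawn uniformly from $W^0,\dots,W^{T-1}$.

We start with the basic theorem of [S]. It is proved in Appendix B, together with Theorems 2 and 3.

**Theorem 1 (GD).** *If $\gamma\le1/L$, then*
$$\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\Delta^0}{\gamma\lambda T}.$$
*Under Assumption 2, also $\mathbb Ef(W^T)-f^*\le(1-\gamma\mu\lambda)^T\Delta^0$.*

For unbiased estimators we use the condition of Khaled and Richtárik (2023), as [S] does.

**Assumption 3.** There are $A_1,B_1,C_1\ge0$ such that, for all $W$, we have $\mathbb Eg(W)=\nabla f(W)$ and
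$$\mathbb E\|g(W)\|^2\le2A_1(f(W)-f^*)+B_1\|\nabla f(W)\|^2+C_1 .$$

**Theorem 2 (SGD and QGD).** *Suppose that Assumption 3 holds and $\gamma LB_1\Lambda\le\lambda$. Put $\varepsilon=\gamma^2LA_1\Lambda$, and choose $\widetilde W^T=W^t$, $0\le t<T$, with probability proportional to $(1+\varepsilon)^{-t}$. Then SGD satisfies*
$$\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2(1+\varepsilon T)\Delta^0}{\gamma\lambda T}+\gamma LC_1\frac\Lambda\lambda .$$
*If also Assumption 2 holds and $\varepsilon\le\gamma\mu\lambda/2\le1$, then*
$$\mathbb Ef(W^T)-f^*\le\Big(1-\frac{\gamma\mu\lambda}2\Big)^T\Delta^0+\frac{\gamma LC_1}{\mu}\frac\Lambda\lambda .$$
*If each $f_l$ is $L$-smooth with finite infimum $f_l^*$, both statements apply to QGD with*
$$A_1=\frac{L\omega}M,\qquad B_1=1,\qquad C_1=\frac{2L\omega\Delta^*}M,\qquad\text{where }\Delta^*=f^*-\frac1M\sum_lf_l^* .$$

The non-convex statement of [S] additionally requires $\varepsilon T\le1$, in which case $2(1+\varepsilon T)\le4$. The other stepsize conditions and the output distribution are the same as there.

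The recursive estimators need smoothness of the components.

**Assumption 4.** For all $W,W'$, we have $\mathbb E_\xi\|\nabla f_\xi(W)-\nabla f_\xi(W')\|^2\le L^2\|W-W'\|^2$. For MVR, also $\mathbb E_\xi\|\nabla f_\xi(W)-\nabla f(W)\|^2\le\sigma^2$.

**Table 2.** Constants of the recursive estimators.

| Variant | $\rho$ | $K$ | $\nu$ |
|---|---|---|---|
| MVR | $b(2-b)$ | $4(1-b)^2/(2-b)^2$ | $2b\sigma^2/(2-b)$ |
| PAGE | $q$ | $1-q$ | $0$ |
| MARINA | $q$ | $(1-q)\omega/M$ | $0$ |
| EF21 | $1-\sqrt{1-\beta}$ | $(1-\beta)/\rho$ | $0$ |

**Theorem 3 (MVR, PAGE, MARINA and EF21).** *Suppose that Assumption 4 holds, and consider the condition*
$$h<\rho,\qquad \gamma L+\gamma^2L^2\frac{\Lambda K}{\rho-h}\le1.\tag{3}$$

*(a) If (3) holds with $h=0$, then*
$$\mathbb E\|\nabla f(\widetilde W^T)\|^2\le\frac{2\Delta^0}{\gamma\lambda T}+\Big(\frac{\mathcal G^0}{\rho T}+\nu\Big)\frac\Lambda\lambda .$$

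*(b) If Assumption 2 holds and (3) holds with $h=\gamma\mu\lambda$, then*
$$\mathbb Ef(W^T)-f^*\le(1-\gamma\mu\lambda)^T\Phi+\frac{\nu}{2\mu}\frac\Lambda\lambda,\qquad \Phi=\Delta^0+\frac{\gamma\Lambda\mathcal G^0}{2(\rho-h)} .$$

The explicit stepsizes of [S] are special cases, as checked in Appendix E.1.

**Corollary 1.** *Let $s\ge0$ and $\gamma\le\frac1{L(1+s)}$.*

1. *For PAGE, MARINA and EF21, condition (3) holds with $h=0$ if $s^2\ge\Lambda K/\rho$. It holds for all $h\le\rho/2$ if $s^2\ge2\Lambda K/\rho$.*
2. *For MVR, it holds for all $h\le b/2$ if $s^2\ge2\Lambda(1-b)^2/\rho$.*

*In all these cases, $\Phi\le\Delta^0+\gamma\Lambda\mathcal G^0/\rho$.*

The coefficients $1/b$ for MVR and $2/\beta$ for EF21 in [S, Section 7] are upper bounds on $1/\rho$, so those forms follow too.

**Remark (Relation to the printed statements).** The theorems of [S] list smoothness only once, but their proofs use $L$-smoothness of every component. We state this hypothesis explicitly, in a weaker mean-square form in Assumption 4. For PAGE we follow [S, Section 7]; the restatement in its appendix has $q$ in place of $1/q$. Three further statements need correction.

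- The non-convex noise term for QGD lacks a factor $L$.
- The PŁ noise term for QGD lacks a factor $\Delta^*$.
- The PŁ stepsize cap for EF21 has $1+\sqrt{1-\beta}$ in place of $1-\sqrt{1-\beta}$.

The corrected forms are those that the calculations in [S] support. Appendix E.2 shows that the printed forms are false.

The last result does not assume smoothness. Its proof is in Appendix C.3.

**Theorem 4 (Non-smooth convex setting).** *Let $f$ be convex and $L_0$-Lipschitz with a minimizer $W^*$. Suppose that $\lambda=\Lambda>0$, as is the case when $\mathbb EH_A$ and $\mathbb EH_B$ are positive multiples of the identity. Let $G^t$ be a subgradient at $W^t$, and put $R_0=\|W^0-W^*\|$ and $\overline W^T=\frac1T\sum_{t<T}W^t$. A constant stepsize $\gamma$ gives*
$$\mathbb Ef(\overline W^T)-f^*\le\frac{R_0^2}{2\gamma\lambda T}+\frac{\gamma L_0^2}2 .$$
*Both $\gamma=R_0/(L_0\sqrt{\lambda T})$ and the Polyak stepsize $\gamma_t=(f(W^t)-f^*)/\|G^t\|^2$, taken as $0$ when $G^t=0$, give the bound $R_0L_0/\sqrt{\lambda T}$.*

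# APPENDIX

## A Basic Facts

**Smoothness.** Integrating the gradient of an $L$-smooth function along a segment gives
$$f(W+X)\le f(W)+\langle\nabla f(W),X\rangle+\tfrac L2\|X\|^2.\tag{4}$$
Taking $X=-\nabla f(W)/L$ yields
$$\|\nabla f(W)\|^2\le2L(f(W)-\inf f).\tag{5}$$

**Variance decomposition.** If $Y$ has conditional mean zero given $X$, then
$$\mathbb E\|X+Y\|^2=\mathbb E\|X\|^2+\mathbb E\|Y\|^2.\tag{6}$$
In particular, centring does not increase a second moment.

**Discounted sums.** For $h\le1$, possibly negative, put $\theta=1-h$ and
$$S(x_t)=\sum_{t=0}^{T-1}\theta^{\,T-1-t}x_t,\qquad\text{with }0^0=1 .$$
The map $S$ is linear and preserves inequalities. Telescoping, and then taking $x_t\equiv1$, gives
$$S(x_{t+1}-\theta x_t)=x_T-\theta^Tx_0,\qquad hS(1)=1-\theta^T.\tag{7}$$

## B The Common Argument

Let $E^t=G^t-\nabla f(W^t)$, and write
$$\delta_t=\mathbb Ef(W^t)-f^*,\qquad r_t=\mathbb E\|\nabla f(W^t)\|^2,\qquad e_t=\mathbb E\|E^t\|^2,\qquad d_t=\mathbb E\|P_tG^t\|^2 .$$
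These are finite, since the assumed moment bounds make $W^t$ and $G^t$ square integrable by induction. The estimator enters the proof only through the *excess*
$$\psi_t=\mathbb E\|P_tE^t\|^2-(1-\gamma L)d_t .$$

**Lemma 1.** *Every iteration of the form (1) satisfies $\delta_{t+1}+\frac{\gamma\lambda}2r_t\le\delta_t+\frac\gamma2\psi_t$.*

*Proof.* Since $P_t$ is an orthogonal projection,
$$2\langle\nabla f(W^t),P_tG^t\rangle=\|P_t\nabla f(W^t)\|^2+\|P_tG^t\|^2-\|P_tE^t\|^2 .$$
Insert this in (4) with $X=-\gamma P_tG^t$, take expectations, and apply (2) to $\nabla f(W^t)$. ∎

For GD with $\gamma\le1/L$ we have $\psi_t\le0$. Summing Lemma 1 then gives $\frac{\gamma\lambda}2\sum_{t<T}r_t\le\Delta^0$, which is already the first claim of Theorem 1. The other smooth results come from the same sum with a discount.

**Definition 1.** An estimator *tracks the gradient* with constants $\rho\in(0,1]$ and $K,\nu\ge0$ if $e_t\le z_t+\nu$ for all $t$, where
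$$z_0=\mathcal G^0,\qquad z_{t+1}=(1-\rho)z_t+K\gamma^2L^2d_t .$$

**Lemma 2.** *Let $h\le1$. Then*
$$\delta_T+S\Big(\frac{\gamma\lambda}2r_t-(h+\varepsilon)\delta_t\Big)\le\theta^T\Phi+\frac{\gamma\Lambda\nu}2S(1)\tag{8}$$
*in each of the following cases.*

| Estimator | Stepsize | $\varepsilon$ | $\nu$ | $\Phi$ |
|---|---|---|---|---|
| exact | $\gamma L\le1$ | $0$ | $0$ | $\Delta^0$ |
| unbiased (Assumption 3) | $\gamma LB_1\Lambda\le\lambda$ | $\gamma^2LA_1\Lambda$ | $\gamma LC_1$ | $\Delta^0$ |
| tracking (Definition 1) | (3) | $0$ | $\nu$ | $\Delta^0+\frac{\gamma\Lambda\mathcal G^0}{2(\rho-h)}$ |

*Proof.* Apply $S$ to Lemma 1, writing $\delta_t=\theta\delta_t+h\delta_t$. By (7),
$$\delta_T+S\Big(\frac{\gamma\lambda}2r_t-h\delta_t\Big)\le\theta^T\Delta^0+\frac\gamma2S(\psi_t).$$
It remains to bound the excess.

*Exact case.* Here $\psi_t\le0$.

*Unbiased case.* Given $P_t$ and $W^t$, the matrix $P_tE^t$ has mean zero. By (6), (2) and Assumption 3,
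$$\psi_t=\gamma Ld_t-\mathbb E\|P_t\nabla f(W^t)\|^2\le\gamma L\Lambda(2A_1\delta_t+B_1r_t+C_1)-\lambda r_t .$$
The total coefficient of $r_t$ is non-positive, so $\frac\gamma2\psi_t\le\varepsilon\delta_t+\frac{\gamma\Lambda\nu}2$.

*Tracking case.* Apply $S$ to the identity $z_{t+1}-\theta z_t+(\rho-h)z_t=K\gamma^2L^2d_t$. Since $z_T\ge0$,
$$(\rho-h)S(z_t)\le\theta^T\mathcal G^0+K\gamma^2L^2S(d_t).$$
By (2), $\psi_t\le\Lambda(z_t+\nu)-(1-\gamma L)d_t$. Therefore
$$S(\psi_t)\le\frac{\theta^T\Lambda\mathcal G^0}{\rho-h}+\Lambda\nu S(1)+\Big(\gamma L+\gamma^2L^2\frac{\Lambda K}{\rho-h}-1\Big)S(d_t).$$
The last term is non-positive by (3). ∎

Appendices C and D verify that QGD satisfies Assumption 3, and that the four recursive estimators track the gradient with the constants of Table 2. Theorems 1–3 then follow by choosing $h$.

### B.1 Convergence for Smooth Non-Convex Functions

Take $h=-\varepsilon$. Then $S(1)\ge T$, and (7) gives
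$$\frac{\theta^T}{S(1)}=\frac1{S(1)}+\varepsilon\le\frac1T+\varepsilon .$$
Drop $\delta_T\ge0$ from (8) and divide by $\frac{\gamma\lambda}2S(1)$:
$$\mathbb E\|\nabla f(\widetilde W^T)\|^2=\frac{S(r_t)}{S(1)}\le\frac{2\Phi}{\gamma\lambda}\Big(\frac1T+\varepsilon\Big)+\frac{\Lambda\nu}\lambda .$$
This is the first bound in each of Theorems 1–3. ∎

### B.2 Convergence under the Polyak–Łojasiewicz Condition

Take $h=\gamma\mu\lambda$ in Theorems 1 and 3, and $h=\gamma\mu\lambda/2$ in Theorem 2. In each case $0<h\le1$ and $h+\varepsilon\le\gamma\mu\lambda$. Since $r_t\ge2\mu\delta_t$, the sum on the left of (8) is non-negative. Also $S(1)\le1/h$ by (7). Thus
$$\delta_T\le(1-h)^T\Phi+\frac{\gamma\Lambda\nu}{2h}.$$
This is the second bound in each theorem. ∎

## C Proofs for the Core Variants

Assumption 4 and (1) give
$$\mathbb E\|D_\xi^t\|^2\le\gamma^2L^2d_t.\tag{9}$$
Below, "centred" means having mean zero given everything generated up to and including $W^{t+1}$.

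### C.1 Analysis of Bernoulli-LoRA-MVR

Put $a=1-b$ and $\kappa=2b/(1+a)$. With the fresh sample $\xi$, let
$$U=\nabla f_\xi(W^{t+1})-\nabla f(W^{t+1}),\qquad V=\nabla f_\xi(W^t)-\nabla f(W^t).$$
Then $E^{t+1}=aE^t+X$, where $X=U-aV$ is centred. By (6), $e_{t+1}=a^2e_t+\mathbb E\|X\|^2$.

Set $Y=\frac\kappa2(U+aV)$, so that $X-Y=\frac{2a}{1+a}(U-V)$. Then
$$\|X\|^2\le2\langle X,Y\rangle+\|X-Y\|^2=\kappa\big(\|U\|^2-a^2\|V\|^2\big)+K\|U-V\|^2 .$$
Let $v_t\in[0,\sigma^2]$ be the expected variance of a fresh stochastic gradient at $W^t$. Thus $\mathbb E\|U\|^2=v_{t+1}$ and $\mathbb E\|V\|^2=v_t$. Since $U-V$ is the centred version of $D_\xi^t$, (9) yields
$$e_{t+1}-\kappa v_{t+1}\le a^2(e_t-\kappa v_t)+K\gamma^2L^2d_t .$$
As $a^2=1-\rho$, induction gives $e_t-\kappa v_t\le z_t$. Hence $e_t\le z_t+\kappa\sigma^2=z_t+\nu$. ∎

### C.2 Analysis of Bernoulli-LoRA-PAGE

With probability $q$ we have $E^{t+1}=0$. Otherwise $E^{t+1}$ is $E^t$ plus the centred version of $D_\xi^t$. By (6) and (9),
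$$e_{t+1}\le(1-q)(e_t+\gamma^2L^2d_t).$$
Induction gives $e_t\le z_t$. ∎

### C.3 Convergence for Non-Smooth Convex Functions

Let $X^t=W^t-W^*$. The decomposition $X^{t+1}=(I-P_t)X^t+P_t(X^t-\gamma_tG^t)$ is orthogonal, and (2) is now an equality. Together with the subgradient inequality, this gives
$$\begin{aligned}\mathbb E\|X^{t+1}\|^2&=(1-\lambda)\mathbb E\|X^t\|^2+\lambda\mathbb E\|X^t-\gamma_tG^t\|^2\\&\le\mathbb E\|X^t\|^2-\lambda\,\mathbb E\big[2\gamma_t(f(W^t)-f^*)-\gamma_t^2\|G^t\|^2\big].\end{aligned}$$
For $\gamma_t=\gamma$, the last expectation is at least $2\gamma\delta_t-\gamma^2L_0^2$. Summing over $t<T$ and using convexity proves the first bound of Theorem 4.

The stepsize of Polyak (1969) maximizes the bracket, so its iterates satisfy that bound for every $\gamma>0$ at once. Minimizing over $\gamma$ proves both remaining claims. ∎

## D Proofs for the Federated Variants

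For fixed $X_1,\dots,X_M$, independence of the compressors and (6) give
$$\mathbb E\Big\|\frac1M\sum_l\big(\mathcal Q_l(X_l)-X_l\big)\Big\|^2\le\frac\omega{M^2}\sum_l\|X_l\|^2.\tag{10}$$

### D.1 Analysis of Fed-Bernoulli-LoRA-QGD

The estimator $g(W)=\frac1M\sum_l\mathcal Q_l(\nabla f_l(W))$ is unbiased. By (6), (10), and (5) applied to each $f_l$,
$$\mathbb E\|g(W)\|^2\le\|\nabla f(W)\|^2+\frac{2L\omega}M\big(f(W)-f^*+\Delta^*\big).$$
This is Assumption 3 with the constants in Theorem 2. ∎

### D.2 Analysis of Fed-Bernoulli-LoRA-MARINA

With probability $q$ we have $E^{t+1}=0$. Otherwise $E^{t+1}$ is $E^t$ plus the centred matrix $\frac1M\sum_l(\mathcal Q_l(D_l^t)-D_l^t)$. By (6), (10) and (9),
$$e_{t+1}\le(1-q)\Big(e_t+\frac\omega M\gamma^2L^2d_t\Big).$$
Induction gives $e_t\le z_t$. ∎

### D.3 Analysis of Fed-Bernoulli-LoRA-EF21

Put $a=\sqrt{1-\beta}=1-\rho$ and $E_l^t=G_l^t-\nabla f_l(W^t)$. Then $E_l^{t+1}$ is the error made in compressing $D_l^t-E_l^t$. Contractivity, followed by convexity of $\|\cdot\|^2$ with weights $a$ and $1-a$, gives
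$$\mathbb E\|E_l^{t+1}\|^2\le\mathbb E\|aE_l^t-aD_l^t\|^2\le a\,\mathbb E\|E_l^t\|^2+\frac{a^2}{1-a}\mathbb E\|D_l^t\|^2 .$$
Average over $l$ and use (9). Convexity and induction give $e_t\le\frac1M\sum_l\mathbb E\|E_l^t\|^2\le z_t$. ∎

This completes the proofs of Theorems 1–4.

## E Comparison with the Original Statements

### E.1 Proof of Corollary 1

If $\gamma L\le\frac1{1+s}$ and $\frac{\Lambda K}{\rho-h}\le s^2+s$, then the left side of (3) is at most $\frac1{1+s}+\frac s{1+s}=1$. In part 1 we have $\frac{\Lambda K}{\rho-h}\le s^2$ directly.

In part 2, put $a=1-b$. Increasing $s$ only shrinks the stepsize range, so we may take $s^2=2\Lambda a^2/\rho$. Since $\Lambda\le1$ and $\rho\ge b$,
$$bs\le a\sqrt{2b}\le a+ab\le a+\tfrac13 .$$
Also $\rho-h\ge b(1+2a)/2$. Hence
$$\frac{\Lambda K}{\rho-h}\le\frac{4s^2}{(1+a)(1+2a)}\le\frac{4s^2}{1+3a}=s^2+\frac{3bs}{1+3a}\,s\le s^2+s .$$
In both parts $h\le\rho/2$, which gives the bound on $\Phi$. ∎

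### E.2 Why the Corrections Are Needed

Take $m=n=r=1$ with non-zero sketches. Then $P_t=I$ and $\lambda=\Lambda=1$, which the assumptions of [S] allow.

**QGD.** Let $M=2$, $f_{1,2}(w)=\frac32(w\pm3)^2$ and $W^0=0$. Let $\mathcal Q_l(x)$ equal $0$ or $2x$ with equal probability. Then $L=\mu=3$, $\omega=1$, $\Delta^0=0$ and $\Delta^*=27/2$. The stepsize $\gamma=1/3$ is admissible in both printed theorems for $T\le2$, and it gives $\mathbb E(W^1)^2=9/2$.

For $T=2$, the output is $W^1$ with probability $2/5$, so $\mathbb E|f'(\widetilde W^2)|^2=81/5$. This exceeds the printed bound $2\gamma L\omega\Delta^*/M=27/2$. For $T=1$, the gap $\delta_1=27/4$ exceeds the printed PŁ bound $2\gamma L^2\omega/(\mu M)=1$.

**EF21.** Let $M=1$, $f(w)=w^2/2$ and $\mathcal C(x)=1.9x$, so that $\sqrt{1-\beta}=0.9$. The printed PŁ condition permits $\gamma=0.07<1/(1+9\sqrt2)$ and asserts $f(W^T)=O(0.93^T)$. The iteration is
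$$\begin{pmatrix}W^{t+1}\\G^{t+1}\end{pmatrix}=\begin{pmatrix}1&-0.07\\1.9&-1.033\end{pmatrix}\begin{pmatrix}W^t\\G^t\end{pmatrix}.$$
Its negative eigenvalue $\zeta$ satisfies $\zeta^2=0.9+0.033|\zeta|$. Hence $|\zeta|>0.94$ and $\zeta^2>0.931$. A corresponding eigenvector has a non-zero first coordinate. Starting there gives $f(W^T)=\zeta^{2T}f(W^0)$, contradicting the asserted rate.

**Component smoothness.** Run PAGE with $q<1$, $W^0=G^0=1$ and $f_{1,2}(w)=(1\pm c)w^2/2$. The average $f(w)=w^2/2$ does not depend on $c$, but $r_2\ge(1-q)c^2\gamma^4$ is unbounded in $c$. Smoothness of $f$ alone therefore cannot replace Assumption 4.
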